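\documentclass[fleqn,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\Sa}{\Sigma_{\mathrm a}}
\newcommand{\mm}{\mu_{\mathrm m}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{For which saddles of a mixed spherical model is the annealed count right?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The number of stationary points of a random function in high dimension is
  usually estimated by its mean, which may be dominated by rare samples. We
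  determine exactly when this happens in spherical spin glasses that mix
  finitely many interaction degrees, all at least three. The annealed
  complexity at given energy and stability is typical if and only if it is
  nonnegative and an explicit inequality in one variable holds. The criterion
  covers saddles of extensive index and defines a convex region. In its
  interior, away from marginal stability, the count divided by its mean tends
  to one. Outside it, the ratio is exponentially small with overwhelming
  probability. We deduce a sufficient condition for failure that Kent-Dobias
  predicted with replicas, and obtain saddles that are exponentially numerous
  on average but absent from typical samples of a model with the simplest
  glassy equilibrium. In contrast, when stationary points are sorted by energy
  alone, the annealed complexity is typical wherever it is positive if and only
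  if the model has one-step replica symmetry breaking at zero temperature.
\end{abstract}

Much of what is believed about rugged landscapes, in glasses as well as in
inference and ecology, comes from counting stationary points. The Kac--Rice
formula turns the mean of this count into a random matrix problem, which can
often be solved \cite{CGP,Fyodorov,ABC,AB}. The mean of an exponentially large
quantity need not describe a typical sample, however, and the formula gives no
sign of whether it does.

The usual way to justify the mean is to compute a second moment. In the pure
spherical models this succeeds \cite{Subag,AG,SZ}. In mixed models it has been
carried out near the ground state of almost pure mixtures \cite{BSZ}, for
extrema of given radial derivative and unconstrained energy \cite{BS}, and,
after a truncation, at the ground state of models with one-step replica symmetry
breaking (1\textsc{rsb}) \cite{HS}. In the other direction, the mean is known to
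be exponentially large at some energies below the ground state of certain
mixtures \cite{AB}. A recent survey is \cite{Survey}. These results do not
locate the boundary between success and failure, and they say little about the
saddles of mixed models.

Replica calculations suggest that saddles behave in an unexpected way. Starting
from the quenched complexity of \cite{KK} (rederived in \cite{KD26}),
Kent-Dobias \cite{KD} looked for a 1\textsc{rsb} solution branching off the line
of zero annealed complexity. He found one whenever an explicit constant $G_f$ is
positive, including in models whose equilibrium states are uncorrelated at every
temperature. The argument is nonrigorous. It is also local, and so cannot
certify that the annealed count is right anywhere.

In this paper we give a necessary and sufficient condition, with proof. We
weight each landscape by its number of stationary points and regard one of them
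as a hidden signal to be inferred. Locating the failure of an annealed average
through such a planted model is an idea from random constraint satisfaction
\cite{CKPZ}. We solve a smoothed version of the inference problem with cavity
and interpolation arguments in the tradition of \cite{ASS,Guerra,LM}. The
convexity that interpolation normally requires is not available, and we supply
it by changing the dimension along the interpolation. An entropy argument,
related to the area theorem of coding theory \cite{MMU}, then brings us back to
exact stationary points.

Let $H$ be the centered Gaussian polynomial on $\mathbb R^N$ with
\begin{equation}\label{eq:model}
  \Ex\,H(\pmb\sigma_1)H(\pmb\sigma_2)=Nf\Big(\frac{\pmb\sigma_1\cdot\pmb\sigma_2}N\Big),
  \qquad f(q)=\sum_{p=3}^Pf_pq^p,\qquad f_p\geq0,
\end{equation}
restricted to the sphere $|\pmb\sigma|^2=N$. \emph{Throughout, $f$ has this form
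and at least two nonzero coefficients.} This includes all the $3+s$ models of
\cite{KD}. We rescale $H$ so that $f'(1)=1$ and write $b=f''(1)>2$. The
constants of \cite{KD} become
\[
  u_f=(1+b)f(1)-1,\quad v_f=b+f'''(1)-b^2,\quad
  w_f=2b(b-1)+f'''(1),\quad y_f=1+(b-1)f(1),
\]
which are all positive (the first two by Cauchy--Schwarz), and
\begin{equation}\label{eq:G}
  G_f=\big[3y_f(b-1)f'''(1)-2(1-2f(1))bw_f\big]\log b-2(b-1)u_fw_f-2bv_f\log^2b .
\end{equation}

One fact about equilibrium will serve for comparison. Put
\[
  \phi(q)=-q-\log(1-q),\qquad
  \psi_c(q)=\frac{1-c}{c^2}\,\phi(cq)=\sum_{k\geq2}(1-c)c^{k-2}\,\frac{q^k}k .
\]
The series is an average of $q^k/k$ under a geometric law, so $\psi_c(q)$
decreases from $q^2/2$ to $0$ as $c$ goes from $0$ to $1$. Let $c_0$ solve
$\psi_{c_0}(1)=f(1)$. The optimality condition for a 1\textsc{rsb} order
parameter in the zero-temperature Crisanti--Sommers problem \cite{ChenSen,JT} is
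\begin{equation}\label{eq:1rsb}
  f(q)\leq\psi_{c_0}(q)\quad\text{for all }q\in[0,1].
\end{equation}
It holds in particular when $\chi=(f'')^{-1/2}$ is convex, the classical
condition that excludes higher \textsc{rsb} at all temperatures \cite{CS}.

We sort stationary points by their energy density $E=H(\pmb\sigma)/N$ and their
stability $\mu=-\pmb\sigma\cdot\nabla H(\pmb\sigma)/N$. The spectrum of the
Hessian is asymptotically a semicircle of radius $\mm=2\sqrt b$ centered at
$\mu$, so $|\mu|<\mm$ describes saddles of extensive index. Given $(E,\mu)$,
define $\beta$, $r$, $g$ and $\xi$ by
\begin{equation}\label{eq:g}
  g(q)=\beta f(q)+rqf'(q),\qquad g(1)=-E,\quad g'(1)=\mu,\qquad
  \xi(q)=\sum_pf_p(\beta+rp)^2q^p .
\end{equation}
The linear system for $(\beta,r)$ has determinant $u_f>0$. Let $\cN(B)$ be the
number of stationary points with $(E,\mu)\in B$. For a product $B$ of
nondegenerate intervals, $\frac1N\log\Ex\,\cN(B)\to\sup_B\Sa$ \cite{AB,BSZ},
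where the annealed complexity is
\begin{equation}\label{eq:annealed}
  \Sa(E,\mu)=\tfrac12+\tfrac12\log b+\Omega(\mu/\sqrt b)-\tfrac12\xi(1).
\end{equation}
Here $\Omega$ is the logarithmic potential of the semicircle law:
$\Omega(u)=u^2/4-1/2$ for $|u|\leq2$, and
$\Omega(\pm(\omega+1/\omega))=\omega^2/2-\log\omega$ for $0<\omega\leq1$. We
call the annealed complexity \emph{typical} at $(E,\mu)$ if, for every
$\epsilon>0$ and every small enough square $B$ centered there,
$|\frac1N\log\cN(B)-\Sa(E,\mu)|\leq\epsilon$ with probability tending to one.

Our criterion compares the two functions
\begin{equation}\label{eq:UW}
  U(q)=\phi(q)-\phi(f'(q)),\qquad
  W(q)=\xi(q)-\frac{(1-q)\,g'(q)^2}{1-f'(q)+(1-q)f''(q)} .
\end{equation}
Set
\begin{equation}\label{eq:kappa}
  \kappa(E,\mu)=\max\Big\{-\Sa(E,\mu),\ \tfrac12\sup_{0\leq q<1}\big[W(q)-U(q)\big]\Big\},
  \qquad \cT=\{\kappa=0\}.
\end{equation}
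Taking $q=0$ shows that $\kappa\geq0$. Below, a rectangle is always compact with
nonempty interior, and $B_N$ denotes rectangles with sides of order $1/N$ that
converge to $(E,\mu)$.

\begin{theorem}\label{thm:main}
  The annealed complexity is typical at $(E,\mu)$ if and only if
  \[
    \Sa(E,\mu)\geq0\qquad\text{and}\qquad W(q)\leq U(q)\ \text{ for all }q\in[0,1).
  \]
  The set $\cT$ of such points is compact and convex, and contains a
  neighborhood of the origin. Moreover, with $X(B)=\cN(B)/\Ex\,\cN(B)$:
  \begin{itemize}
    \item[(a)] If a rectangle $B$ lies in the interior of $\cT$ and avoids the
      lines $\mu=\pm\mm$, then $X(B)\to1$ in $L^1$.
    \item[(b)] Every point outside $\cT$ has a neighborhood and a constant $c>0$
      such that $\mathbb P(X(B)>e^{-cN})\leq e^{-cN}$ for all large $N$ and all
      rectangles $B$ in that neighborhood.
    \item[(c)] At every $(E,\mu)$,
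      $\frac1N\Ex[X(B_N)\log X(B_N)]\to\kappa(E,\mu)$.
  \end{itemize}
\end{theorem}

The behavior of the inequality as $q\to1$ gives the condition predicted in
\cite{KD}.

\begin{theorem}\label{thm:G}
  If $G_f>0$, there is a rectangle $B\subset\{|\mu|<\mm\}$ on which $\Sa>0$,
  and yet $\cN(B)=0$ with probability at least $1-e^{-cN}$ for some $c>0$ and
  all large $N$. This applies to $f\propto q^3+q^5$, for which $\chi$ is convex.
\end{theorem}

Equilibrium therefore does not control counts resolved by stability. It does
control counts resolved by energy alone. Let $\Sa(E)=\max_\mu\Sa(E,\mu)$, and
let $(-E_0,E_0)$ be the interval on which it is positive.

\begin{theorem}\label{thm:energy}
  The convergence $\frac1N\log\cN(I\times\mathbb R)\to\max_{E\in I}\Sa(E)$ holds
  in probability for every nondegenerate closed interval $I\subset(-E_0,E_0)$ if
  and only if the 1\textsc{rsb} condition \eqref{eq:1rsb} holds.
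\end{theorem}

We prove Theorem~\ref{thm:main} first and return to its consequences at the end.
Constants $c,C>0$ do not depend on $N$ and may change from line to line.

\paragraph{The shape of the region}

The function $A(q)=(1-f'(q))/(1-q)$ is a polynomial. Since $f'$ is convex,
$1\leq A\leq b$ and $f''\leq A$ on $[0,1]$. We have
\begin{equation}\label{eq:UWA}
  U=f'-q+\log A,\qquad W=\xi-\frac{g'^2}{A+f''},
\end{equation}
so both functions are smooth on $[0,1]$. Because $U>0$ on $(0,1]$ and
$U\sim q^2/2$ at zero, $U\geq cq^2$. Cauchy--Schwarz gives
$g'^2\leq\xi\,(f''+f'/q)\leq\xi\,(f''+1)$. Thus $W(q)$ is a nonnegative
quadratic form in $(E,\mu)$, and $W(1)$ is positive definite. Differentiating in
$v$ shows that
\begin{equation}\label{eq:v}
  -2\Sa=\max_{0<v\leq1}\Big[\xi(1)-\frac{\mu^2}b\frac v{1+v}+\log\frac vb\Big].
\end{equation}
The value at $v=1$ is $W(1)-U(1)$, and this is the maximum when $|\mu|\leq\mm$.
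Each quadratic form in \eqref{eq:v} dominates $W(1)$. Hence $\Sa$ is strictly
concave and tends to $-\infty$, the function $\kappa$ is convex and even, and
$\cT$ is compact and convex. It contains a neighborhood of the origin because
$W\leq\xi\leq C(E^2+\mu^2)q^3$ and $\Sa(0,0)=\frac12\log b>0$.

For $0\leq\lambda<1$ we will need the smoothed functions
\[
  U_\lambda=\phi(q)-\phi(\lambda f'),\qquad
  W_\lambda=\xi-\frac{\lambda(1-q)g'^2}{d_\lambda},\qquad
  d_\lambda=1-\lambda f'+\lambda(1-q)f''\geq1-\lambda .
\]

\begin{lemma}\label{lem:convex}
  $U_\lambda''\geq1-\lambda^2$ on $[0,1)$. In particular $U_\lambda'\geq U'_\lambda(0)=0$.
\end{lemma}

\begin{proof}
  Write $\rho=f'$. The power series of $\phi$ shows that
  $(\phi(\lambda\rho))''\leq\lambda^2(\phi(\rho))''$, so it suffices to prove
  $(\phi(\rho))''\leq(1-q)^{-2}$. Put $p_k=(1-q)^k\rho^{(k)}(q)/k!$ and
  $S=\sum_{k\geq1}p_k=1-\rho\geq1-q$. The claim reads
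  $p_1^2+2p_2S(1-S)\leq S^2$. For $q\leq\frac12$ the left side is at most
  $(p_1+p_2)S\leq S^2$. For $q\geq\frac12$, the Cauchy--Schwarz inequality
  $\rho''^2\leq\rho'(\rho'''+\rho''/q)$ gives
  $p_2^2\leq\frac32p_1p_3+p_2S^2$. Together with
  $(S-p_2)^2\geq p_1^2+2p_1p_3$ this yields $S^2\geq p_1^2+2p_2S-p_2S^2$.
\end{proof}

\paragraph{Planting an approximate stationary point}

We pass to the unit sphere and write
$h(x)=-H(\sqrt Nx)/\sqrt N=J\cdot\Phi(x)$, where
$\Phi(x)=\bigoplus_p\sqrt{f_p}\,x^{\otimes p}$ and $J$ is a standard Gaussian
vector. Let $\Pi_x$ project onto $x^\perp$, let $\partial_v$ be the derivative
in the direction $v$, and put
\[
  a_x=\beta\Phi(x)+r\,\partial_x\Phi(x),\qquad
  V_xv=\partial_{\Pi_xv}\Phi(x),\qquad w_x=V_x^*J .
\]
Then $w_x$ is the spherical gradient of $h$. For $R=x\cdot x'$ and $v\perp x'$,
\begin{equation}\label{eq:gram}
  a_x\cdot a_{x'}=\xi(R),\qquad V_x^*a_{x'}=g'(R)\,\Pi_xx',\qquad
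  V_x^*V_{x'}v=\Pi_x\big[f'(R)v+f''(R)(v\cdot x)x'\big].
\end{equation}
In particular $V_x$ is an isometry on $x^\perp$ whose range is orthogonal to
$a_x$.

The \emph{soft model} has parameters $\Theta,T\geq0$ and $\lambda\in[0,1)$. Draw
$x$ uniformly on the sphere and observe
\[
  J=\sqrt\Theta\,a_x+G-(1-\sqrt{1-\lambda})\,V_xV_x^*G,\qquad y=\sqrt T\,x+z,
\]
where $G$ and $z$ are independent standard Gaussian vectors. The gradient at $x$
thus has its variance reduced to $1-\lambda$. With $\gamma=\lambda/(1-\lambda)$,
the density of $(J,y)$ relative to the standard Gaussian law is the average
$Z$ over the sphere of
\[
  L(x)=(1-\lambda)^{-\frac{N-1}2}
  \exp\Big(\sqrt\Theta\,a_x\cdot J-\frac\Theta2\xi(1)-\frac\gamma2|w_x|^2+\sqrt T\,y\cdot x-\frac T2\Big).
\]
Let $K(N,\Theta,T,\lambda)=\Ex\log Z$, with the expectation taken in the soft
model. This is a relative entropy, and
\begin{equation}\label{eq:trivial}
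  0\leq2K\leq2\,\Ex\log L(x)=\Theta\xi(1)+T+(N-1)\phi(\lambda).
\end{equation}

\begin{proposition}\label{prop:soft}
  For $0<\lambda<1$ and $t\geq0$,
  \[
    \lim_{N\to\infty}\frac1NK(N,\lambda N,tN,\lambda)=k_\lambda(t):=
    \frac12\max_{0\leq q<1}\big[\lambda W_\lambda(q)-U_\lambda(q)+tq\big].
  \]
\end{proposition}

The proof goes through the increments of $K$ in each of its four arguments. Let
$\langle\cdot\rangle$ be the posterior average, with density $L/Z$. Call the
planted point $x_1$ and let $x_2,x_3,\dots$ be posterior samples. Given $(J,y)$,
all the $x_i$ are independent with the same law. Put $R_{ij}=x_i\cdot x_j$,
$m=\langle x\rangle$ and $q=|m|^2$, and let $\cV$ be the expected squared
Frobenius norm of the posterior covariance of $x$. The standard identities for a
Gaussian channel \cite{GSV,PP} are
\begin{equation}\label{eq:dT}
  2\,\partial_TK=\Ex\,q,\qquad \partial_T\,\Ex\,q=\cV .
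\end{equation}
We write $o_*$ for a bounded quantity that tends to zero when $N\to\infty$ and
$\cV\to0$, uniformly in $T$, for $\lambda$ bounded away from $1$, and for
$\theta=\Theta/N$ either zero or in a compact subset of $(0,\infty)$. For random
variables the notation refers to every $L^k$ norm with $k<\infty$. Finally, for
$\ell>0$ let
\[
  \phi_\ell(q)=\max_{0\leq c\leq\ell}\big[\log(1+c)-c(1-q)\big].
\]
This function is continuous and nondecreasing on $[0,1]$, and equals $\phi$ on
$[0,\ell/(1+\ell)]$.

\begin{lemma}\label{lem:increments}
  With the other arguments of $K$ held fixed,
  \begin{align}
    2\,\partial_\Theta K&=\Ex\,W_\lambda(q)+o_* &&(\theta>0),\label{eq:dTheta}\\
    \tfrac2N\,\partial_\lambda K&=-\Ex\,\partial_\lambda U_\lambda(q)+o_* &&(\theta=0),\label{eq:dlambda}\\
    2K(N+1)-2K(N)&\leq\Ex_N\,\phi(\lambda f'(q))-\Ex_{N+1}\,\phi_\ell(q)+o_*.\label{eq:dN}
  \end{align}
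  In the last line $\ell$ is fixed, subscripts give the dimension, and $o_*$
  refers to dimension $N$.
\end{lemma}

\begin{proof}
  Let $\hat w_i=w_{x_i}/\sqrt N$ and $s_i=\hat w_i\cdot m$, and let $\bar s$ be
  the posterior mean of $s_i$. Each $\hat w_i$ has the law of $\hat w_1$, so its
  norm has bounded moments and $|\hat w_i|^2=1-\lambda+o_*$. The Frobenius norm
  bounds the operator norm, so for $i\neq j$
  \begin{equation}\label{eq:replace}
    R_{ij}=q+o_*,\qquad \hat w_i\cdot x_j=s_i+o_* .
  \end{equation}
  By \eqref{eq:gram}, the vector $v_j=N^{-1/2}V_{x_1}^*\nabla_J\log L(x_j)$ is
  \[
    v_j=\Pi_{x_1}\big[\sqrt\theta\,g'(R_{1j})x_j-\gamma f'(R_{1j})\hat w_j
    -\gamma f''(R_{1j})(\hat w_j\cdot x_1)x_j\big].
  \]
  Given $x_1$, the vector $w_{x_1}$ is Gaussian with covariance
  $(1-\lambda)\Pi_{x_1}$ and is independent of $y$ and of the rest of $J$.
  Integration by parts gives, for $F=F(x_1,x_2,J)\in\mathbb R^N$,
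  \begin{equation}\label{eq:ibp}
    \Ex\,\hat w_1\cdot F=(1-\lambda)\,\Ex\big[N^{-1/2}\operatorname{div}_{w_{x_1}}F+F\cdot(v_2-v_3)\big].
  \end{equation}
  For the rest of this proof, functions without an argument are evaluated at
  $q$. By \eqref{eq:replace} and $\hat w_2\cdot x_2=0$,
  \begin{align*}
    x_2\cdot v_2&=(\sqrt\theta g'-\gamma f''s_2)(1-q^2)+\gamma f'qs_2+o_*,\\
    x_2\cdot v_3&=(\sqrt\theta g'-\gamma f''s_3)(q-q^2)-\gamma f'(1-q)s_3+o_* .
  \end{align*}
  The average of $(1-\lambda)\,x_2\cdot(v_2-v_3)$ over $x_2$ and $x_3$ is
  therefore
  \begin{equation}\label{eq:average}
    (1-\lambda)\sqrt\theta\,(1-q)g'+(1-d_\lambda)\bar s+o_* .
  \end{equation}
  Taking $F=\psi(R_{12})x_2$ in \eqref{eq:ibp}, with $\psi$ continuous, we get
  \begin{equation}\label{eq:s}
    \Ex[\psi\,d_\lambda\bar s]=(1-\lambda)\sqrt\theta\,\Ex[\psi\,(1-q)g']+o_* .
  \end{equation}

  Since $Z$ is a probability density, its explicit dependence on a parameter
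  does not contribute to the derivative of $K$. Thus
  $\partial K=\Ex[\partial J\cdot\nabla_J\log L(x_2)]$ for both $\Theta$ and
  $\lambda$. The first case reads
  \begin{equation}\label{eq:exact}
    2\,\partial_\Theta K=\Ex\big[\xi(R_{12})-\gamma\theta^{-1/2}g'(R_{12})\,\hat w_2\cdot x_1\big].
  \end{equation}
  Now \eqref{eq:dTheta} follows from \eqref{eq:s} with $\psi=g'/d_\lambda$ on
  $[0,1]$ and $\psi=0$ on $[-1,0]$.

  Let $\theta=0$. Since $\partial_\lambda J=-V_{x_1}w_{x_1}/(2(1-\lambda))$,
  \[
    \tfrac2N\,\partial_\lambda K=\frac\lambda{(1-\lambda)^2}\,
    \Ex\big[f'\,|\langle\hat w\rangle|^2+f''\bar s^2\big]+o_* .
  \]
  Take $F=(\hat w_1\cdot x_2)x_2$ in \eqref{eq:ibp}. The divergence term is
  $O(1/N)$, so \eqref{eq:average} gives
  $\Ex s_1^2=\Ex[(1-d_\lambda)\bar s^2]+o_*\leq\lambda\,\Ex s_1^2+o_*$. Hence
  $s_i=o_*$. Next take $F=\psi(R_{12})\hat w_2$. The divergence term is
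  $\psi f'+o_*$, while $\hat w_2\cdot v_2=-\lambda f'+o_*$ and
  $\hat w_2\cdot v_3=-\gamma f'\,\hat w_2\cdot\hat w_3+o_*$. Therefore
  \[
    \Ex\big[\psi\,(1-\lambda f')|\langle\hat w\rangle|^2\big]=(1-\lambda)^2\,\Ex[\psi f']+o_* .
  \]
  The choice $\psi=f'/(1-\lambda f')$ proves \eqref{eq:dlambda}, because
  $-\partial_\lambda U_\lambda=\lambda f'^2/(1-\lambda f')$.

  For \eqref{eq:dN}, work in dimension $N+1$ and observe also a uniform unit
  vector $e\perp x$. Let $K^+$ be the relative entropy of $(J,y,e)$ with respect
  to the product of the Gaussian and uniform laws. We evaluate it in two ways.
  First,
  \[
    K^+=K(N+1)+\Ex\KL\big(\operatorname{Law}(e\mid J,y)\,\|\,\text{uniform}\big).
  \]
  For a unit vector $\hat m$ parallel to $m$ we have
  $\Ex[N(e\cdot\hat m)^2\mid J,y]=1-\langle(x\cdot\hat m)^2\rangle\leq1-q$.
  Under the uniform law, the mean of $\exp(-cN(e\cdot\hat m)^2/2)$ tends to
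  $(1+c)^{-1/2}$ uniformly in $c\in[0,\ell]$. The variational formula for
  relative entropy gives
  $2K^+\geq2K(N+1)+\Ex_{N+1}\phi_\ell(q)-o(1)$.

  Second, $e$ is marginally uniform, and given $e$ the point $x$ is uniform on
  the sphere of $e^\perp$. Split $J$ according to the number of tensor indices
  along $e$. The block with none is the soft model in dimension $N$. The block
  with one determines the field $F(x)=\partial_eh(x)$, which has covariance
  $f'(x\cdot x')$ under the standard Gaussian law. The other blocks and
  $y\cdot e$ are pure noise. Hence
  \[
    K^+=K(N)+\Ex_N\Ex_F[\zeta\log\zeta],\qquad
    \zeta=\big\langle(1-\lambda)^{-1/2}e^{-\gamma F(x)^2/2}\big\rangle,
  \]
  where $\Ex_F$ averages over an independent centered Gaussian field with that
  covariance. Each moment $\Ex_F\zeta^k$ is the posterior average of a
  continuous function of $(R_{ij})_{i<j\leq k}$, and by \eqref{eq:replace} we
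  may set all these overlaps to $q$. As $\zeta$ is bounded, polynomial
  approximation allows the same replacement in $\Ex_F\zeta\log\zeta$. It turns
  $\zeta$ into
  $\Ex_{z'}(1-\lambda)^{-1/2}\exp(-\gamma(\sqrt{f'}z+\sqrt{1-f'}z')^2/2)$ for
  independent standard normal $z,z'$. This is the density of a centered normal
  law of variance $1-\lambda f'$ relative to the standard one, and its relative
  entropy is $\frac12\phi(\lambda f')$.
\end{proof}

\begin{lemma}\label{lem:path}
  Fix $\lambda<1$. Suppose that $(n_i,\Theta_i,T_i)/N$ converges for $i=0,1$,
  with $0<\lim n_0/N<\lim n_1/N$. Then
  \begin{multline*}
    2K(n_1,\Theta_1,T_1,\lambda)-2K(n_0,\Theta_0,T_0,\lambda)\\
    \leq\max_{0\leq q<1}\big[(\Theta_1-\Theta_0)W_\lambda(q)+(T_1-T_0)q-(n_1-n_0)U_\lambda(q)\big]+o(N).
  \end{multline*}
\end{lemma}

\begin{proof}
  By \eqref{eq:exact}, $|\partial_\Theta K|\leq C(1+\theta^{-1/2})$, so by
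  continuity we may assume $\Theta_i\geq\epsilon N$. Add to $T_0$ and $T_1$ a
  common variable uniform on $[\sqrt N,2\sqrt N]$, and include it in all
  averages. By \eqref{eq:dT} this changes $K$ by $O(\sqrt N)$ and makes the
  average of $\cV$ at most $N^{-1/2}$ at every value of the parameters. Every
  $o_*$ thus becomes a uniform $o(1)$.

  Follow the straight line between the endpoints. At each integer dimension $n$,
  first change $\Theta$ and $T$ by the bounded amounts
  $\dot\Theta=(\Theta_1-\Theta_0)/(n_1-n_0)$ and $\dot T=(T_1-T_0)/(n_1-n_0)$,
  then raise the dimension by one. The first move changes $\sqrt\Theta$ and
  $\sqrt T$ by $o(1)$. It therefore changes the law of $(x,J,y)$, and hence that
  of $R_{12}$, by $o(1)$ in total variation. By \eqref{eq:replace}, the mean of
  a continuous function of $q$ varies by $o(1)$ during this move. Writing
  $\Ex_n$ for the average at the point of the line with dimension $n$, we see
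  from \eqref{eq:dT}, \eqref{eq:dTheta} and \eqref{eq:dN} that one step raises
  $2K$ by at most
  \[
    \Ex_n\big[\dot\Theta W_\lambda(q)+\dot Tq+\phi(\lambda f'(q))\big]-\Ex_{n+1}\phi_\ell(q)+o(1).
  \]
  Sum over $n$ and shift the index in the last term, at a cost $O(1)$. Then
  bound each expectation by a maximum over $q$. For large $\ell$ this maximum is
  unchanged when $\phi_\ell$ is replaced by $\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:soft}]
  For the upper bound, apply Lemma~\ref{lem:path} between
  $\lfloor\epsilon N\rfloor(1,\lambda,t)$ and $N(1,\lambda,t)$, use
  \eqref{eq:trivial}, and let $\epsilon\to0$.

  For the lower bound, let $q_*$ be a maximizer in the definition of
  $k_\lambda(t)$. It satisfies
  \begin{equation}\label{eq:critical}
    u:=U_\lambda'(q_*)=\lambda W_\lambda'(q_*)+t,
  \end{equation}
  even if $q_*=0$, since $W_\lambda'(0)=U_\lambda'(0)=0$ then forces $t=0$. We
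  first claim that
  \begin{equation}\label{eq:start}
    2K(n,0,nu,\lambda)\geq n\big[uq_*-U_\lambda(q_*)\big]-o(n).
  \end{equation}
  Follow the path $T=nU_\alpha'(q_*)\geq0$ as the last argument $\alpha$ of $K$
  goes from $0$ to $\lambda$, with $T$ randomized as above. By \eqref{eq:dT} and
  \eqref{eq:dlambda}, the derivative of $2K/n$ along the path is
  \[
    \Ex\big[-\partial_\alpha U_\alpha(q)+q\,\partial_\alpha U_\alpha'(q_*)\big]+o(1)
    \geq\partial_\alpha\big[q_*U_\alpha'(q_*)-U_\alpha(q_*)\big]+o(1).
  \]
  The inequality holds because
  $-\partial_\alpha U_\alpha=\alpha f'^2/(1-\alpha f')$ is convex. At $\alpha=0$
  only $y$ carries information, and $T=nu_0$ with $u_0=q_*/(1-q_*)$. Gaussians
  maximize entropy at given second moment, so there
  $2K/n\geq u_0-\log(1+u_0)=u_0q_*-\phi(q_*)$. This proves \eqref{eq:start}.

  By Lemma~\ref{lem:convex} there is an integer $\nu\geq1$ such that
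  $\lambda W_\lambda+\nu U_\lambda$ is convex. Apply Lemma~\ref{lem:path}
  between $N(1,\lambda,t)$ and the larger system $(1+\nu)N(1,0,u)$. The function
  to be maximized is $N[-\lambda W_\lambda-\nu U_\lambda+((1+\nu)u-t)q]$. It is
  concave, and it is stationary at $q_*$ by \eqref{eq:critical}. Subtracting its
  value at $q_*$ from \eqref{eq:start} with $n=(1+\nu)N$ leaves
  \[
    2K(N,\lambda N,tN,\lambda)\geq N\big[\lambda W_\lambda(q_*)-U_\lambda(q_*)+tq_*\big]-o(N).\qedhere
  \]
\end{proof}

We now let $\lambda\to1$. On compact subsets of $[0,1)$,
$\lambda W_\lambda-U_\lambda\to W-U$ uniformly. When $q\to1$ as well,
$\lambda W_\lambda-U_\lambda$ differs by $o(1)$ from the bracket in \eqref{eq:v}
with $v=b(1-q)/(1-\lambda f'(q))$, and the possible limits of $v$ fill $[0,1]$.
Consequently
\begin{equation}\label{eq:k}
  \lim_{\lambda\to1}k_\lambda(t)=k(t):=
  \max\Big\{\frac t2-\Sa,\ \frac12\sup_{0\leq q<1}\big[W(q)-U(q)+tq\big]\Big\},
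  \qquad k(0)=\kappa .
\end{equation}

\paragraph{Planting an exact stationary point}

We need two facts about random matrices. Let $M_n$ be a GOE matrix of size
$n\in\{N-3,N-2,N-1\}$ with off-diagonal variance $1/N$ and eigenvalues $m_i$.
Put $D_n(u)=\det(M_n+u)$ and $\cD(u)=\Ex|D_{N-1}(u)|$. First, locally uniformly
in $u$,
\begin{equation}\label{eq:goe1}
  \Ex|D_n(u)|^k=e^{kN\Omega(u)+o(N)},\qquad k=1,2
\end{equation}
\cite{ABC,BBM}. The upper bound comes from Gaussian concentration. For $\eta>0$,
the sum $S_n=\sum_i\log\max(|m_i+u|,\eta)\geq\log|D_n|$ has sub-Gaussian
fluctuations of order one, and $\lim\Ex S_n/N$ tends to $\Omega(u)$ as
$\eta\to0$. Second, uniformly on compact sets that avoid $\pm2$,
\begin{equation}\label{eq:goe2}
  \Ex|D_n(u)|\leq C\,\cD(u),\qquad \Ex D_n(u)^2\leq CN\,\cD(u)^2 .
\end{equation}
For $|u|<2$ this follows from \cite[Eqs.~(2.15) and (2.17)]{SZ}. For $|u|>2$ it
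follows from the concentration of $S_n$ with $\eta<|u|-2$. Indeed, with
probability tending to one $S_n=\log|D_n|$ and, by interlacing,
$|S_n-S_{N-1}|\leq C$.

Given a rectangle $B$, let $\cC$ be the set of stationary points counted by
$\cN=\cN(B)$, and write $X=X(B)$. Almost surely they are nondegenerate, so
$\cN\leq2P^N$ by B\'ezout's theorem. Define a probability law $\pi$ on pairs
$(x,J)$ by
\[
  \Ex_\pi F(x,J)=\frac1{\Ex\,\cN}\,\Ex\sum_{x\in\cC}F(x,J).
\]
Under $\pi$, the disorder $J$ has density $X$, and given $J$ the point $x$ is
uniform on $\cC$. The Kac--Rice formula gives a second description. The point
$x$ is uniform on the sphere, and its energy and stability $(E',\mu')$ have some
law on $B$. Given these, $J$ is conditioned on $w_x=0$, $h(x)=-\sqrt NE'$ and
$\partial_xh(x)=\sqrt N\mu'$, and is then reweighted by the absolute determinant
of the Hessian. The conditioned vector has mean $\sqrt Na_x$, with $(\beta,r)$
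computed from $(E',\mu')$, and the determinant is distributed as a constant times
$D_{N-1}(\mu'/\sqrt b)$. Let $\pi_0$ be the same law without the reweighting. By
\eqref{eq:goe1} and Cauchy--Schwarz, for $B$ in a bounded set and any event
$\mathcal A$,
\begin{equation}\label{eq:transfer}
  \pi(\mathcal A)\leq e^{o(N)}\pi_0(\mathcal A)^{1/2}.
\end{equation}
The Kac--Rice formula and \eqref{eq:goe1} also give
$\log\Ex\,\cN(B_N)=N\Sa(E,\mu)+o(N)$.

Let $\|J\|_*$ be the largest operator norm of a derivative of $h$ of order at
most three on the unit ball. It is a seminorm bounded by $C|J|$, and a net
argument gives $\Ex\|G\|_*\leq C\sqrt N$ for standard Gaussian $G$. So in the
soft model with $\Theta=O(N)$ and under $\pi_0$,
\begin{equation}\label{eq:regular}
  \mathbb P(\|J\|_*>s\sqrt N)\leq e^{-cs^2N}\qquad(s\geq C).
\end{equation}
With fresh Gaussian noise put $J_\lambda=\sqrt\lambda J+\sqrt{1-\lambda}\,G'$
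and $y=\sqrt{tN}x+z$. Let $Z_t$ be the function $Z$ of the soft model at
$(E,\mu)$ with $\Theta=\lambda N$ and $T=tN$, evaluated at $(J_\lambda,y)$.

\begin{lemma}\label{lem:concentration}
  Fix $\lambda\in(0,1)$, $t\geq0$ and $\epsilon>0$. There are $\delta,c>0$ such
  that, for large $N$ and all $B$ in the $\delta$-neighborhood of $(E,\mu)$,
  \[
    \pi\big(|\log Z_t-Nk_\lambda(t)|>\epsilon N\big)\leq e^{-cN}.
  \]
  For $B=B_N$ we also have $\Ex_\pi\log Z_t=Nk_\lambda(t)+o(N)$.
\end{lemma}

\begin{proof}
  On the convex set $\{\|J\|_*\leq C\sqrt N\}$, the function $\log Z$ is
  $C'\sqrt N$-Lipschitz in $(J,y)$. Everywhere,
  $|\log Z|\leq C(N+\|J\|_*^2+|y|^2)$. In the soft model $(J,y)$ is Gaussian
  given $x$, and the conditional law of $Z$ does not depend on $x$. Gaussian
  concentration for a Lipschitz extension, \eqref{eq:regular} and
  Proposition~\ref{prop:soft} give the tail bound in that model.

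  Under $\pi_0$, the vector $J_\lambda$ differs from a sample of the soft model
  only in its mean and in its variance along the span of $\Phi(x)$ and
  $\partial_x\Phi(x)$. The two can be coupled at distance at most
  $C\delta\sqrt N+|z_2|$, where $z_2$ is standard Gaussian in $\mathbb R^2$. For
  small $\delta$ the tail bound thus passes to $\pi_0$, and by
  \eqref{eq:transfer} to $\pi$. Finally, \eqref{eq:transfer} and
  \eqref{eq:regular} make $N^{-1}\log Z_t$ uniformly integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
  If $\kappa>0$, use \eqref{eq:k} to fix $\lambda$ with $k_\lambda(0)>0$. Let
  $\mathcal A=\{\log Z_0\geq Nk_\lambda(0)/2\}$. Under the original law
  $J_\lambda$ is standard Gaussian, so $\Ex Z_0=1$ and
  $\mathbb P(\mathcal A)\leq e^{-Nk_\lambda(0)/2}$. On the other hand,
  $\Ex[X\mathbf 1_{\mathcal A^c}]=\pi(\mathcal A^c)\leq e^{-cN}$ by
  Lemma~\ref{lem:concentration}. Markov's inequality finishes the proof.
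\end{proof}

For the converse we must show that smoothing loses nothing on the exponential
scale. The danger is that many stationary points could crowd into a small ball,
since the Hessian of a saddle has no spectral gap. From now on $B=B_N$. Let
$\cN_\delta(x)$ count the points of $\cC$ within distance $\delta$ of $x$,
including $x$.

\begin{lemma}\label{lem:local}
  $\lim_{\delta\to0}\limsup_{N\to\infty}\frac1N\Ex_\pi\log\cN_\delta(x)=0$.
\end{lemma}

\begin{proof}
  Work under $\pi_0$, given $x$ and $(E',\mu')$. We apply Kac--Rice at
  $x'=x\cos s+e\sin s$, where $e\perp x$ is a unit vector and $s>0$ is small.
  The $N-2$ components of $w_{x'}$ orthogonal to $x$ and $e$ are independent and
  centered, with variance $1-f'(\cos s)^2=bs^2(1+O(s))$. The last component is
  $dh(x')/ds$, and is independent of the others. It vanishes at $s=0$, where its
  derivative is $\partial_e^2h(x)-\sqrt N\mu'$. Here $\partial_e^2h(x)$ is
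  centered with variance $2b$. So this component has mean
  $-\sqrt Ns(\mu'+O(s))$ and variance $2bs^2(1+O(s))$. The implied constants
  involve only a plane and do not depend on $N$. With $u=\mu/\sqrt b$, the
  density of $w_{x'}$ at zero is at most
  \[
    (2\pi bs^2)^{-\frac{N-1}2}\exp\big(-Nu^2/4+CNs+o(N)\big).
  \]

  Divide the spherical Hessian of $h$ at $x'$ by $-\sqrt{Nb}$. If $x'\in\cC$,
  its block on $\{x,e\}^\perp$ is $M_{N-2}+u+o(1)$, with $M_{N-2}$ independent
  of all the conditioned variables. If also $\|J\|_*\leq C\sqrt N$, the whole
  matrix has bounded norm. It then has a singular value at most $Cs$, by
  Taylor's formula between the two zeros $x$ and $x'$ of the gradient. We count
  only points $x'$ with these properties. By interlacing, their absolute
  determinant is at most $C_\eta\,s\,e^{S_{N-2}+o(N)}$.

  The points at angle $s$ from $x$ form a set of area at most
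  $(2\pi\mathrm e/N)^{N/2}s^{N-2}e^{o(N)}$. Multiply the three bounds and the
  normalization $(Nb)^{(N-1)/2}$. The powers of $s$ cancel. Integrating over $s$
  and letting $\eta\to0$ after $N\to\infty$, we get
  \[
    \Ex_{\pi_0}\big[(\cN_\delta(x)-1)\,\mathbf 1_{\|J\|_*\leq C\sqrt N}\big]
    \leq\exp\Big(N\big[\tfrac12-\tfrac{u^2}4+\Omega(u)+C\delta+o(1)\big]\Big)
    \leq e^{C\delta N+o(N)} .
  \]
  By Markov's inequality, \eqref{eq:regular} and \eqref{eq:transfer},
  $\log\cN_\delta(x)\leq2C\delta N$ with $\pi$-probability tending to one. On
  the complement use $\cN\leq2P^N$.
\end{proof}

Let $K^\pi(t)$ be the relative entropy of $(J,y)$ under $\pi$ with respect to
the standard Gaussian law. Thus $K^\pi(0)=\Ex[X\log X]$, and the case $t=0$ of
the next statement is Theorem~\ref{thm:main}(c).

\begin{proposition}\label{prop:hard}
  $K^\pi(t)/N\to k(t)$ for every $t\geq0$.
\end{proposition}

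\begin{proof}
  Since $Z_t$ has mean one under the standard Gaussian law,
  $K^\pi(t)\geq\Ex_\pi\log Z_t$. Lemma~\ref{lem:concentration} and \eqref{eq:k}
  give the lower bound.

  For $t'>t$, add a second observation $y''=\sqrt{(t'-t)N}x+z''$. The pair
  $(y,y'')$ has the sufficient statistic
  $y'=(\sqrt t\,y+\sqrt{t'-t}\,y'')/\sqrt{t'}$, which is an observation of
  strength $t'$. As a function of $y''$, the ratio $Z_{t'}/Z_t$ is a probability
  density relative to the Gaussian law. The chain rule and the nonnegativity of
  relative entropy give
  \[
    K^\pi(t')-K^\pi(t)\geq\Ex_\pi\log(Z_{t'}/Z_t)=N\big[k_\lambda(t')-k_\lambda(t)\big]+o(N).
  \]
  The density of $(J,y')$ is
  $(\Ex\,\cN)^{-1}\sum_{x\in\cC}\exp(\sqrt{t'N}y'\cdot x-t'N/2)$. Bayes' rule
  therefore yields
  \[
    K^\pi(t')=\tfrac12t'N-\log\Ex\,\cN+\mathcal S(x\mid J,y'),
  \]
  where $\mathcal S$ is conditional Shannon entropy. Let $\lambda\to1$ and use
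  $k(t')\geq t'/2-\Sa$ to obtain
  \[
    \limsup K^\pi(t)/N\leq k(t)+\limsup\mathcal S(x\mid J,y')/N .
  \]
  Except with probability $e^{-cN}$, the point $x$ is within $2/\sqrt{t'}$ of
  $y'/\sqrt{t'N}$. Hence
  \[
    \mathcal S(x\mid J,y')\leq\log2+\Ex_\pi\log\cN_{4/\sqrt{t'}}(x)+e^{-cN}\log(2P^N).
  \]
  Let $t'\to\infty$ and apply Lemma~\ref{lem:local}.
\end{proof}

\paragraph{Concentration inside the region}

Suppose that $(E,\mu)$ is interior to $\cT$. A slightly larger multiple of it
still lies in $\cT$, so $\Sa>0$ and $W-U\leq-cU\leq-c'q^2$. It follows that
$k(t)=O(t^2)$ as $t\to0$. Let $\Lambda\leq1$ be the top eigenvalue of
$\cN^{-1}\sum_{x\in\cC}xx^{\mathsf T}$. Given $J$, the component of $y$ along
the top eigenvector has second moment $1+tN\Lambda$. Therefore
\[
  2K^\pi(t)\geq2K^\pi(t)-2K^\pi(0)\geq\Ex_\pi\big[tN\Lambda-\log(1+tN\Lambda)\big].
\]
Proposition~\ref{prop:hard} gives $\limsup\Ex_\pi\Lambda\leq2k(t)/t$ for every
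$t>0$, and so
\begin{equation}\label{eq:orthogonal}
  \Ex_\pi\Lambda\to0 .
\end{equation}
The mean square overlap between two points of $\cC$ is at most $\Lambda$. Almost
all pairs are thus nearly orthogonal, and we need a second moment for such pairs
only.

\begin{lemma}\label{lem:pairs}
  Let $|\mu|\neq\mm$, and let $\mathcal P$ count the ordered pairs in $\cC$ with
  $|x\cdot x'|\leq\epsilon$. For small enough fixed $\epsilon>0$,
  $\Ex\,\mathcal P\leq(1+o(1))(\Ex\,\cN)^2$.
\end{lemma}

\begin{proof}
  We compare the two-point Kac--Rice integrand at overlap $R$ with the product
  of the one-point integrands, at given energies and stabilities in $B_N$. Let
  $e\perp x$ and $e'\perp x'$ be unit vectors in the plane of $x$ and $x'$.
  Derivatives of $h$ at the two points with zero, one and two directions
  orthogonal to this plane form three independent families.

  Consider first the density of the conditioned variables. The transverse
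  gradients contribute the ratio $(1-f'(R)^2)^{-(N-2)/2}=e^{O(NR^4)}$. The other
  variables are $(h,\partial_xh,\partial_eh)$ at $x$ and their analogues at
  $x'$. Since $f(R)=O(R^3)$, covariances between the two points are $O(R^3)$
  among values and radial derivatives, $O(R^2)$ between these and a tangential
  derivative, and $O(R)$ between the tangential derivatives. The tangential
  derivatives are set to zero. By the Schur complement formula, the total ratio
  of densities is at most $\exp(C|R|+CN|R|^3)$.

  After conditioning, the normalized Hessian at $x$ has the form
  \[
    \begin{pmatrix}a&v^{\mathsf T}\\v&M_{N-2}+u\end{pmatrix},
  \]
  where $\sqrt b\,u$ is the stability of $x$, and likewise at $x'$. The two GOE
  blocks have correlation $\varrho=f''(R)/b=O(R)$ and are independent of
  $(a,v,a',v')$. The entries of $v$ are independent and centered, with variance
  $(1+O(R))/N$. The corner $a$ has variance at most $2/N$ and mean $u+O(R)$. To
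  see the last point, note that the mean is smooth in $R$ and does not depend on
  $N$. At $R=0$, the only conditioned variable correlated with
  $\partial_e^2h(x)$ is $\partial_{e'}h(x')$, which is independent of the others
  and is set to zero. Thus $\omega=|a-u|+\big||v|^2-1\big|+N^{-1/2}$ has $L^2$
  norm at most $C(|R|+N^{-1/2})$.

  Fix $(a,v,a',v')$ and let $F,F'$ be the two absolute determinants. By rotation
  invariance, $F$ has the law of $\big|aD_{N-2}-|v|^2D_{N-3}\big|$, where
  $M_{N-3}$ is a principal submatrix of $M_{N-2}$. The same expansion holds for
  $D_{N-1}$, with coefficients within $O(N^{-1/2})$ of $(u,1)$ in $L^1$. The
  triangle inequality and \eqref{eq:goe2} give
  \[
    \|F\|_1\leq(1+C\omega)\,\cD(u),\qquad\|F\|_2\leq C\sqrt N(1+\omega)\,\cD(u).
  \]
  Nelson's hypercontractive inequality \cite{Nelson} states that
  $\Ex FF'\leq\|F\|_{1+|\varrho|}\|F'\|_{1+|\varrho|}$. By H\"older's
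  inequality, $\|F\|_{1+|\varrho|}\leq(CN)^{|\varrho|}(1+C\omega)\cD(u)$.
  Averaging over $(a,v,a',v')$, we find that the ratio of Kac--Rice integrands
  is at most
  \[
    \exp\big(CN|R|^3+C|R|\log N+CN^{-1/2}\big).
  \]
  The overlap of two uniform points has density
  $(1+o(1))\sqrt{N/2\pi}\,(1-R^2)^{(N-3)/2}$. For small $\epsilon$, dominated
  convergence in the variable $\sqrt NR$ shows that the integral of the last
  bound over $|R|\leq\epsilon$ tends to one.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
  Let $B_N$ converge to an interior point of $\cT$ with $|\mu|\neq\mm$. On
  $\{\cN>0\}$ put $p=\mathcal P/\cN^2\in[1-\Lambda/\epsilon^2,1]$, and put $p=0$
  otherwise. By \eqref{eq:orthogonal}, $\Ex[Xp]=\Ex_\pi p\to1$. By
  Lemma~\ref{lem:pairs}, $\Ex[(Xp)^2]\leq\Ex[X^2p]\leq1+o(1)$. So $Xp\to1$ in
  $L^2$ and $X(1-p)\to0$ in $L^1$, whence $X(B_N)\to1$ in $L^1$.

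  For a fixed rectangle $B$ as in (a), cut $B$ into $N^2$ congruent cells. Then
  $\Ex|X(B)-1|$ is at most the largest such error among the cells. Every
  subsequence has a further subsequence along which the worst cell converges to
  a point of $B$, and the argument above applies along it. This proves (a).

  The set $\cT$ is convex with nonempty interior, so any square centered at one
  of its points contains a rectangle as in (a). With Markov's inequality and the
  continuity of $\Sa$, this shows that the annealed complexity is typical on all
  of $\cT$. By (b) it is typical nowhere else.
\end{proof}

\paragraph{Missing saddles}

To prove Theorem~\ref{thm:G} we expand the criterion at $q=1$, using $(\mu,r)$
as coordinates. From \eqref{eq:g}, $\beta=\mu-(1+b)r$, $g''(1)=b\mu+v_fr$ and
$\xi'(1)=\mu^2+v_fr^2$. Also $A(1)=b$ and $A'(1)=f'''(1)/2$. Then
\eqref{eq:UWA} gives
\begin{equation}\label{eq:edge}
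  \begin{aligned}
    U(1)&=\log b, & W(1)&=\Big(f(1)-\frac1{2b}\Big)\mu^2-2u_fr\mu+(1+b)u_fr^2,\\
    U'(1)&=\frac{w_f}{2b},\qquad & W'(1)&=v_f\Big(r-\frac\mu{2b}\Big)^2+\frac{w_f}{8b^2}\mu^2 .
  \end{aligned}
\end{equation}
The quadratic form $U(1)W'(1)-U'(1)W(1)$ has determinant
\[
  \frac{v_fw_f}{8b^2}\log^2b
  -\frac{w_f}{16b^3}\big[3y_f(b-1)f'''(1)-2(1-2f(1))bw_f\big]\log b
  +\frac{(b-1)u_fw_f^2}{8b^3}=-\frac{w_f}{16b^3}\,G_f .
\]
If $G_f>0$, the form is negative somewhere. Rescale such a point so that
$W(1)=U(1)$. Then $W'(1)<U'(1)$, which by \eqref{eq:edge} forces $|\mu|<\mm$.
The point therefore describes saddles, and $\Sa=0$ there by \eqref{eq:v}. It lies
outside $\cT$, because $W>U$ just below $q=1$.

Take the neighborhood and the constant $c$ of Theorem~\ref{thm:main}(b). Moving
slightly toward the origin, we find in that neighborhood a rectangle $B$ of
saddles on which $0<\Sa<c/2$. With probability at least $1-e^{-cN}$ we have
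$\cN(B)\leq e^{-cN}\Ex\,\cN(B)<1$.

For $f=(q^3+q^5)/8$ we have $f(1)=\frac14$, $b=\frac{13}4$ and
$f'''(1)=\frac{33}4$, so that
\[
  256\,G_f=-1560\log^2b+3243\log b-1647 .
\]
This is positive because $1.17<\log b<1.18$. The function $\chi$ is convex when
$3f'''^2-2f''f''''\geq0$. For $f''=\alpha_1q+\alpha_3q^3$ this expression equals
$3\alpha_1^2+6\alpha_1\alpha_3q^2+15\alpha_3^2q^4>0$.
Theorem~\ref{thm:G} is proved.\qed

\paragraph{What equilibrium does control}

It remains to prove Theorem~\ref{thm:energy}. By symmetry we consider $E\leq0$.
At fixed $E$ we have $\partial_\mu\xi(1)=2r$, so the unique maximizer of $\Sa$
in $\mu$ is characterized by $\Omega'(\mu/\sqrt b)=r\sqrt b$. As $E$ decreases
from zero, this \emph{dominant point} first follows the segment $\mu=2br$ from
the origin to $r=b^{-1/2}$, where $\mu=\mm$. It then follows the arc
\[
  \mu=1/r+br,\qquad\beta=1/r-r,
\]
with $r$ decreasing from $b^{-1/2}$ to $0$. On the arc put $c=1-r^2$, which
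increases from $1-1/b$, and
\[
  \Gamma(q)=\beta^2f(q)-\phi(cq)=\beta^2\big[f(q)-\psi_c(q)\big].
\]
We claim that on the arc
\begin{equation}\label{eq:arc}
  2\kappa=\max_{[0,1]}\Gamma .
\end{equation}

Substitution in \eqref{eq:annealed} gives $-2\Sa=\Gamma(1)$. Let
$z=1-(1-cq)A=f'-r^2qA$. Then $g'=z/r+rq(A+f'')$ and
$\xi=\beta^2f+(2-r^2)qf'+r^2q^2f''$, and \eqref{eq:UWA} becomes
\[
  W-U=\Gamma+\phi(z)-\frac{z^2}{r^2(A+f'')} .
\]
If $z\geq0$, then $\phi(z)\leq z^2/(2(1-z))$ and
$r^2(A+f'')\leq2(1-cq)A=2(1-z)$. If $z<0$, then $\phi(z)\leq z^2/2$ and
$r^2(A+f'')\leq2r^2b\leq2$. In both cases $W-U\leq\Gamma$. Moreover
$\Gamma'=\beta^2z(1-q)/(1-cq)$, so $z=0$ and $W-U=\Gamma$ at every critical
point of $\Gamma$ in $[0,1)$. This proves \eqref{eq:arc}. A point of the arc thus
lies in $\cT$ exactly when $f\leq\psi_c$ on $[0,1]$.

Suppose that \eqref{eq:1rsb} holds. The functions $f$ and $\psi_{c_0}$ have the
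same value and slope at $1$, so $b\leq\psi_{c_0}''(1)=1/(1-c_0)$. Hence $c_0$
corresponds to a point of the arc. There $\Sa=0$, so its energy is $-E_0$. Since
$\psi_c$ decreases with $c$, the arc up to this point lies in $\cT$, and by
convexity so does the segment. Theorem~\ref{thm:main}, applied at the dominant
points of energies interior to $I$, gives the lower bound on
$\cN(I\times\mathbb R)$. The upper bound is Markov's inequality.

Conversely, suppose that the convergence holds for all $I$. Then the dominant
point at each energy in $(-E_0,0]$ lies in $\cT$. Otherwise, for a short interval
$I$ around that energy, the count would fall exponentially below its mean. This
follows from Theorem~\ref{thm:main}(b) for stabilities near the dominant one, and
from Markov's inequality for the rest. As $\cT$ is closed, it contains the
dominant point at $-E_0$. If that point were on the segment with $\mu<\mm$, then
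\eqref{eq:v} and \eqref{eq:edge} would give $W(1)=U(1)$ and $W'(1)<U'(1)$, which
is impossible in $\cT$. So it lies on the arc, at $c=c_0$, and \eqref{eq:arc}
gives \eqref{eq:1rsb}.\qed

\medskip

For completeness we check that convex $\chi$ implies \eqref{eq:1rsb}. The second
derivative of $f-\psi_{c_0}$ has the sign of
$(1-c_0q)/\sqrt{1-c_0}-\chi(q)$. This function is concave, analytic and negative
near zero, so it has at most two zeros in $(0,1)$. The difference $f-\psi_{c_0}$
has double zeros at $0$ and $1$, so by Rolle's theorem it has none in between. It
is negative near zero, and hence throughout $(0,1)$. In the model
$f\propto q^3+q^5$, the missing saddles of Theorem~\ref{thm:G} therefore sit at
energies where the annealed complexity of all stationary points is positive and
correct.

We have found the exact range of validity of the annealed complexity for the
mixed models \eqref{eq:model}, and have seen that equilibrium decides the matter
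for the most numerous stationary points at each energy but not for the others.
Two limits of the result should be kept in mind. Outside $\cT$ we show that the
typical count is exponentially below the mean, but we do not compute it. The
function $\kappa$ measures the excess in the rare samples that dominate the mean,
not the deficit in a typical one, and so the 1\textsc{rsb} value proposed in
\cite{KD} is not tested here. We have also excluded quadratic terms in $f$, for
which the Hessians at orthogonal points are correlated and the proof of
Lemma~\ref{lem:pairs} does not apply.

\end{document}
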